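# What the Last Few Attributes Are Worth: The Precision Limit of Learning with Missing Data under Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only $k$ of the $d$ attributes of each training example cannot drive the excess absolute or hinge loss of a linear predictor to zero, however many examples it receives. Bullins, Hazan and Koren discovered this *precision limit* and left its order open. We determine it up to universal constants, for every $k<d$ and every symmetric norm on the attributes. The answer is a truncated version of Carleman's integral from the moment problem. With one attribute missing, the limit has order $1/d$ for Euclidean data, $1/(d\log\log d)$ for sub-exponential data, $1/(d\sqrt{\log d})$ for sub-Gaussian data, and $1/(d\log d)$ for bounded data. The last three are smaller than the rate $1/k$ given by polynomial approximation of the loss. We also determine the minimax risk for every sample size $N$ with $\log N\gtrsim d-k+\log d$. Uniformly random masks attain these rates, and choosing the attributes adaptively does not improve them.

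## 1 Introduction

Training records are often incomplete because each measurement has a cost. The limited attribute observation model [2, 6] describes this situation: the learner sees the label and at most $k$ of the $d$ attributes of each training example, and is tested on complete examples. For the squared loss, two attributes per example suffice to reach any accuracy [6, 10]. For the absolute and hinge losses, some excess risk remains even with unlimited data [4]. The known lower bounds on this risk are exponentially small in $k$, while the known upper bound decays polynomially.

There is a natural guess for the answer. A polynomial of degree $k$ in the prediction can be estimated from $k$ attributes, and the best such approximation of $|t|$ has error of order $1/k$. This guess assigns almost no value to the last attributes. It predicts the same accuracy whether half of each record is missing or a single entry is. We therefore ask:

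<p align="center"><i>How does the precision limit depend on the fraction of missing attributes and on the geometry of the data?</i></p>

Let the attributes lie in the unit ball of a norm that is invariant under permutations and sign changes, scaled so that $\|(1,\dots,1)\|=1$. Let the weights lie in the dual ball. Write $x_j^\downarrow$ for the $j$-th largest of $|x_1|,\dots,|x_d|$. We prove that the precision limit satisfies
$$
\mathcal E_\infty\ \asymp\ \max_{\|x\|\le1}\Big(\sum_{j=d-k+1}^{d}\frac{d}{j\,x_j^\downarrow}\Big)^{-1}. \tag{1}
$$
The guess $1/k$ is thus correct for heavy masks and for Euclidean data, and wrong in general. When few attributes are missing, the visible attributes of a record reveal the distribution of its hidden ones. The hidden contribution to the prediction can then be deconvolved, up to a frequency determined by the tails that the norm permits.

Our contributions are the following.

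- We give a learner for all convex Lipschitz losses that passes the $1/k$ barrier. It uses random masks and assumes nothing about the data beyond the norm bound.
- We prove matching lower bounds for the absolute and hinge losses, under every symmetric norm and against adaptive learners. For the absolute loss they also cover nonlinear predictors.
- We determine how the limit is approached. With $h$ missing attributes, the optimal risk is given by one formula for all $\log N\gtrsim h+\log d$.

## 2 Related work

**Limited Attribute Observation.** The model is due to Ben-David and Dichterman [2]. Efficient algorithms for the squared loss appear in [6, 10, 13], including the Euclidean and $\ell_\infty/\ell_1$ geometries. Hazan and Koren [10] also treat support-vector regression, with a budget that holds only in expectation. The closest work is that of Bullins, Hazan and Koren [4], who show that a hard budget creates a precision limit. The Euclidean case of (1) closes the gap between their bounds.

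**Moments and Deconvolution.** A population of coin biases can be recovered from $t$ tosses per coin to Wasserstein error $\Theta(1/t)$ [16, 17]. The proof uses polynomial approximation, which is also our method for heavy masks. Lower bounds from high-frequency perturbations are classical in deconvolution [9]. Our upper bound replaces a one-sided correlation by the alignment of a pair, whose mean is a square. This symmetrization is used for masked autoencoders by Zhang, Wang and Wang [18], and for deconvolution with repeated measurements by Delaigle, Hall and Meister [7]. Our setting has neither repeated measurements nor independent noise.

**Quasi-analyticity and Bounded Independence.** Theorem 3.2 belongs to the line of quantitative Denjoy–Carleman theorems of Bang [1] and of Nazarov, Sodin and Volberg [14]. We prove the weighted form that we need directly. The products of sinc functions in our lower bound go back to Ingham [12], and our cutoff is of Ehrenpreis type [11]. The filter in Theorem 3.1 is related to $h$-wise independent distributions with concentrated sums; see [5] for the duality between tail behavior and bounded independence.

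## 3 Light Masks Can Be Undone Beyond the Polynomial Barrier

Section 3.1 sets up the problem. Section 3.2 shows that a frequency can be recovered from masked records whenever the record's own characteristic function is not too small there. Section 3.3 bounds the set of remaining frequencies, and Section 3.4 derives the learner. Complete proofs are in Appendix A.

### 3.1 Mathematical Formulation

Fix $1\le k<d$. Let $h=d-k$ be the number of hidden attributes and $\rho=h/d$ the mask ratio. Logarithms are natural, and $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide universal constants.

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ that is invariant under permutations and sign changes. Denote its unit ball by $K$ and the dual unit ball by $W$. Rescaling the norm does not change the problem, so we assume $\|\mathbf 1\|=1$. Such a norm is monotone in each $|x_j|$, and averaging over permutations gives $\frac1d\sum_j|x_j|\le\|x\|$. In particular $\mathbf 1/d\in W$. Testing against sign vectors gives $\sum_j|w_j|\le1$ for $w\in W$.

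The learner receives $N$ independent examples $(x,y)\sim P$ with $x\in K$. It sees every label and at most $k$ attributes of each example, chosen adaptively and in any order. It outputs $\hat w\in W$. With $L_P(w)=\mathbb E\,\ell(w\cdot x,y)$, define
$$
\mathcal E_N=\inf_{\text{learners}}\ \sup_P\Big(\mathbb E L_P(\hat w)-\min_{w\in W}L_P(w)\Big),\qquad \mathcal E_\infty=\lim_{N\to\infty}\mathcal E_N .
$$
The loss $\ell(t,y)$ is bounded, and is convex and $1$-Lipschitz in $t\in[-1,1]$. The *absolute loss* is $|t-y|$ with $|y|\le1$. The *hinge loss* is $(\frac14-yt)_+$ with $y=\pm1$. This is the usual hinge loss for weights in $4W$, divided by four.

**The Carleman Function of a Norm.** For $0<u\le1$ put $x^\downarrow(u)=x^\downarrow_{\lceil ud\rceil}$. Define
$$
\Lambda(t)=\inf_{x\in K}\int_0^t\frac{dr}{x^\downarrow(e^{-r})},\qquad\qquad \tau=\min\Big\{\log\frac1\rho,\ \frac{\log N}{h}\Big\}.
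$$
The integrand is nonincreasing in $r$, every $x\in K$ has $x^\downarrow(u)\le1/u$, and $\mathbf 1\in K$. Hence
$$
1-e^{-t}\le\Lambda(t)\le t,\qquad \Lambda(ct)\ge c\Lambda(t)\quad(0\le c\le1). \tag{2}
$$

**Visible Functions.** Call $F:K\to\mathbb R$ *$M$-visible* if $F(x)=\mathbb E_H\,g_H(x)$, where $H$ is a uniformly random $h$-subset of $[d]$, each $g_H$ is independent of the coordinates in $H$, and $|g_H|\le M$. One randomly masked record then gives an unbiased estimate of $F(x)$ that is bounded by $M$.

### 3.2 Aligned Pairs Make a Frequency Visible

Fix real numbers $c_0,\dots,c_d$ and a set $J\subseteq[d]$ of size $\lceil d/2\rceil$. Write
$$
a_j=c_jx_j,\qquad s=c_0+\sum_{j=1}^d a_j,\qquad m_x(\omega)=\frac1{|J|}\sum_{j\in J}e^{i\omega a_j}.
$$
The wave $\cos(\omega s)$ can depend on every coordinate. It becomes visible after multiplication by a suitable bounded factor.

**Theorem 3.1.** *Let $R\ge1$, and suppose that $n=\lceil2^{12}(h+\log d)e^{4R}\rceil$ is at most $d/4$. For every $\omega$ there is a function $A_\omega:K\to[-1,1]$ such that $A_\omega(x)\cos(\omega s)$ is $de^{16hR}$-visible and*
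$$
|1-A_\omega(x)|\le4d^{-4}\quad\text{whenever}\quad|m_x(\omega)|\ge e^{-R}.
$$

**Proof Sketch.** Consider the alignment $\xi=\cos\omega(a_j-a_{j'})$ of two coordinates. The product $e^{i\omega s}\xi$ is a sum of two terms, one free of $x_j$ and the other free of $x_{j'}$. Multiplying by $h$ alignments of disjoint pairs therefore removes $h$ coordinates. For a random pair, the mean of $\xi$ is essentially $|m_x(\omega)|^2$. We construct a bounded polynomial in $n$ alignments that has no monomial of degree below $h$ and is close to one when their average is sufficiently positive.

### 3.3 Few Frequencies Remain Invisible

The absolute value has the representation
$$
|s|=\frac2\pi\int_0^\infty\frac{1-\cos\omega s}{\omega^2}\,d\omega. \tag{3}
$$
We must therefore bound the frequencies missed by Theorem 3.1 in the measure $d\omega/\omega^2$. A characteristic function may vanish at a constant frequency, so we cannot simply stop at its first small value.

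**Theorem 3.2.** *Let $a$ be a real random variable with $\mathbb E|a|\le1$ and characteristic function $m$. Let $q:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\Pr(|a|>q(r))\le e^{-r}$ for all $r$. Then for $R\ge1$,*
$$
\int_0^\infty\mathbb 1\{|m(\omega)|<e^{-R}\}\,\frac{d\omega}{\omega^2}\ \lesssim\ \Big(1+\int_0^R\frac{dr}{q(r)}\Big)^{-1}.
$$

Applying this to the empirical distribution of the coordinates of a single record gives a uniform approximation.

**Theorem 3.3.** *Let $64\le t\le\log(1/\rho)$. For every $w\in W$ and $b\in[-1,1]$ there is a $6d^3e^{ht/4}$-visible function $F$ with*
$$
\sup_{x\in K}\big|F(x)-|w\cdot x-b|\big|\lesssim\frac1{d\,\Lambda(t)}.
$$

### 3.4 Learning from Random Masks

Up to a term that does not involve $t$, a convex Lipschitz loss is a mixture of the functions $|t-b|$. Theorem 3.3 therefore estimates the risk of every predictor from the same masked sample.

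**Theorem 3.4.** *There is a universal constant $C_0\ge64$ such that, if $\log N\ge C_0(h+\log d)$, then every loss of Section 3.1 satisfies $\mathcal E_N\lesssim1/(d\Lambda(\tau))$. The bound is attained with independent, uniformly random masks.*

## 4 The Exact Precision Limit

Section 4.1 shows that Theorem 3.4 is optimal for every norm. Section 4.2 evaluates the rate in common geometries.

### 4.1 Matching Lower Bounds

Fix a nonzero smooth function $b_0\ge0$ supported in $(1,2)$, and put $\phi(u)=\int b_0(\omega)\sin(\omega u)\,d\omega$. Scale $b_0$ so that $\int|\phi|=2$. Then $\phi$ is an odd Schwartz function, and its positive and negative parts $\phi_\pm$ are probability densities. Their medians differ, because
$$
\gamma:=\int_0^\infty\phi=\int\frac{b_0(\omega)}{\omega}\,d\omega>0.
$$
The function $\phi_\Omega(u)=\Omega\phi(\Omega u)$ contains only frequencies of magnitude at least $\Omega$. We use its two parts as label noise, and arrange that the hidden attributes erase these frequencies.

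For a signed or complex measure, write $\|\mu\|_{\rm TV}$ for the total mass of $|\mu|$. Let $B,\Omega\ge1$ and $\delta=1/(6Bd\Omega)$. Consider a signed measure $\mu$ on pairs $(a,v)\in\mathbb R^d\times\mathbb R$ with $\|a\|\le B$ and $|v|\le2Bd$, invariant under permutations of the coordinates of $a$. Call it *$c$-hidden at scale $\delta$* if $\delta\le c$ and the following conditions hold.

1. For some probability measure $\beta$ on $\{\|a\|\le B\}$,
$$\Big\|\mu-\beta(da)\,\phi_\Omega\big(v-\textstyle\sum_ja_j\big)\,dv\Big\|_{\rm TV}\le c\delta.$$
2. For every deterministic rule that reads $v$ and then $k$ adaptively chosen coordinates of $a$, the image of $\mu$ under the map to the rule's transcript has norm at most $c/N$.

**Theorem 4.1.** *There is a universal $c>0$ such that a $c$-hidden measure at scale $\delta$ implies $\mathcal E_N\gtrsim\delta$ for the absolute and hinge losses. For the absolute loss, this holds even if the learner may output an arbitrary function of $x$.*

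**Theorem 4.2.** *Let $\rho\le1/2$ and $N\ge\max\{d,e^h\}$. For the constant $c$ of Theorem 4.1, there is a $c$-hidden measure at a scale $\delta\gtrsim1/(d\Lambda(\tau))$.*

**Proof Sketch.** From a vector that nearly attains $\Lambda(\tau)$, we build a density with similar tails and with bandwidth $O(\Lambda(\tau))$. Independent attributes with this density erase $\phi_\Omega$ exactly, but they are not confined to the ball. Simply truncating them leaks information when $N$ is large. We instead apply a smooth cutoff and then project onto the measures whose $k$-attribute marginals vanish. The projection preserves the ball, and the Fourier decay of the cutoff ensures that it moves our measure very little.

Together with Theorem 3.4, these statements give our main result.

**Theorem 4.3.** *For the absolute and hinge losses, every symmetric norm, every $1\le k<d$, and every $N$ with $\log N\ge C_0(h+\log d)$,*
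$$
\mathcal E_N\ \asymp\ \frac1{d\;\Lambda\big(\min\{\log(d/h),\ (\log N)/h\}\big)} .
$$
*In particular, (1) holds. The constants do not depend on the norm.*

### 4.2 The Effect of Mask Ratio and Geometry

Write $\|x\|_{L^p}=(\frac1d\sum_j|x_j|^p)^{1/p}$. The sub-Gaussian and sub-exponential norms are $\sup_{p\ge1}p^{-1/\alpha}\|x\|_{L^p}$, with $\alpha=2$ and $\alpha=1$ respectively.

**Corollary 4.4.** *With $t=\log(1/\rho)$, the precision limit has the following order.*

| Norm on the attributes | Any mask ratio | One missing attribute, $d\ge3$ |
|---|---|---|
| Euclidean | $1/k$ | $1/d$ |
| $\ell_p$, uniformly in $p\ge1$ | $1/(d\min\{p,t\})$ | $1/(d\min\{p,\log d\})$ |
| Sub-exponential | $1/(d\log(1+t))$ | $1/(d\log\log d)$ |
| Sub-Gaussian | $1/(d\min\{t,\sqrt t\})$ | $1/(d\sqrt{\log d})$ |
| $\ell_\infty$, with $\ell_1$ weights | $1/(dt)$ | $1/(d\log d)$ |

**Geometry Matters Only for Light Masks.** By (2), every norm has limit of order $1/k$ when $\rho$ is bounded below. As $\rho\to0$, the limit is $o(1/k)$ exactly when $\Lambda(\log(1/\rho))\to\infty$. This parallels Carleman's condition $\sum_r(\mathbb E|a|^r)^{-1/r}=\infty$, under which a distribution is determined by its moments.

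**The Sample Size Needed.** For bounded attributes, the minimax risk has order $\rho/\log N$ throughout the range $C_0(h+\log d)\le\log N\le h\log(1/\rho)$. For Euclidean data, the limit is already reached at the start of this range. For every norm, polynomially many examples suffice when $h$ is constant.

## 5 Conclusion

We determined the precision limit of linear prediction from incomplete records for all mask ratios and all symmetric norms. A single function of the norm gives both the limit and the rate at which large samples approach it. Our results concern information rather than computation: the learner searches a net of exponential size, and we have not optimized the constants. We leave open whether the rates below $1/k$ can be attained in polynomial time, and what the minimax risk is for general norms when $\log N\ll h$.

## A Proofs

Besides the Hoeffding and Azuma inequalities, we use three classical results.

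- **Hypercontractivity** [15, Theorem 9.22]. A polynomial $P$ of degree at most $h$ on the uniform cube $\{\pm1\}^n$ satisfies $\|P\|_2\le e^h\|P\|_1$.
- **Remez's inequality** [3]. If $P$ has degree at most $r$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|P|\le(4|I|/|E|)^r\sup_E|P|$. The complex case follows by rotating $P$ and taking its real part.
- **Jackson's theorem** [8]. A linear operator maps each $1$-Lipschitz function on $[-1,1]$ to a polynomial of degree at most $k$ with uniform error $O(1/k)$.

### A.1 Proof of Theorem 3.1

Put $\theta=e^{-2R}/4$, so that $n\theta^2\ge256(h+\log d)$.

**The Filter.** Let $T=\{\varepsilon\in\{\pm1\}^n:\frac1n\sum_l\varepsilon_l\ge\theta\}$. Its uniform probability is at most $e^{-n\theta^2/2}\le e^{-4h}$. For a polynomial $P$ of degree below $h$, Cauchy–Schwarz and hypercontractivity give
$$
\mathbb E|P|\mathbb 1_T\le e^{-2h}\|P\|_2\le\tfrac12\|P\|_1,\qquad\text{so}\qquad\mathbb E|P|\mathbb 1_T\le\mathbb E|P|\mathbb 1_{T^c}.
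$$
Thus $P|_{T^c}\mapsto-\mathbb E P\mathbb 1_T$ is a well-defined functional of norm at most one on a subspace of $L^1(T^c)$. By Hahn–Banach, it is represented by a function $\chi:T^c\to[-1,1]$.

Set $\chi=1$ on $T$. Then $\chi$ is orthogonal to all polynomials of degree below $h$, so its multilinear extension has only monomials of degree at least $h$. For $\xi\in[-1,1]^n$, this extension equals $\mathbb E\chi(\varepsilon)$, where the $\varepsilon_l$ are independent signs with means $\xi_l$. In particular $|\chi(\xi)|\le1$.

**The Pairs.** Let $D=|J|\ge2n$, and let $\sigma$ be a uniformly random ordering of $J$. Define
$$
\xi_l=\cos\omega\big(a_{\sigma(2l-1)}-a_{\sigma(2l)}\big)\quad(l\le n),\qquad A_\omega(x)=\mathbb E_\sigma\chi(\xi).
$$
Suppose $|m_x(\omega)|\ge e^{-R}$. Since $D-1\ge n\ge1/\theta$,
$$
\mathbb E\xi_l=\frac{D|m_x(\omega)|^2-1}{D-1}\ge4\theta-\frac1{D-1}\ge3\theta.
$$
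The average $\bar\xi$ depends on the first $2n$ entries of $\sigma$, and a transposition changes it by at most $4/n$. Exposing these entries in turn, Azuma's inequality gives $\Pr(\bar\xi<2\theta)\le e^{-n\theta^2/64}\le d^{-4}$. Given $\bar\xi\ge2\theta$, Hoeffding's inequality gives $\Pr(\varepsilon\notin T)\le d^{-4}$. Hence $|1-A_\omega(x)|\le4d^{-4}$.

**Visibility.** Group the monomials of $\chi$ by their $h$ smallest indices:
$$
\chi(\xi)=\sum_{I\subseteq[n],\,|I|=h}\chi_I(\xi)\prod_{l\in I}\xi_l .
$$
Here $\chi_I$ involves only indices above $\max I$. It is obtained from $\chi$ by setting the variables below $\max I$ and outside $I$ to zero, and then averaging $\chi\cdot\prod_{l\in I}\xi_l$ over $\xi_I\in\{\pm1\}^I$. Therefore $|\chi_I|\le1$.

Put $z_j=e^{i\omega a_j}$. The alignment of a pair $j,j'$ is $\frac12(\bar z_jz_{j'}+z_j\bar z_{j'})$, and $e^{i\omega s}=e^{i\omega c_0}\prod_jz_j$. Expand $e^{i\omega s}\prod_{l\in I}\xi_l$ into $2^h$ terms of modulus $2^{-h}$. In each term, one coordinate from every pair in $I$ cancels. The factor $\chi_I$ involves none of these pairs.

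Taking real parts writes $\chi(\xi)\cos\omega s$ as a sum over $2^h\binom nh$ distinct $h$-sets $H\subseteq J$. The term for $H$ is independent of $x_H$ and bounded by $2^{-h}$. A given $h$-subset of $J$ occurs with probability $2^h\binom nh/\binom Dh$ over $\sigma$. Averaging shows that $A_\omega\cos\omega s$ is $M$-visible with
$$
M=\frac{\binom dh\binom nh}{\binom Dh}\le(2e)^h\Big(\frac{en}h\Big)^h\le\big(2^{14}e^{2+4R}\big)^h\Big(1+\frac{\log d}h\Big)^h\le de^{16hR}.
$$
All functions constructed here are continuous in $(x,\omega,c_0)$, so they can be integrated in these parameters. ∎

### A.2 Proof of Theorem 3.2

Write $\langle E\rangle=\int_E\omega^{-2}d\omega$. For $j\ge0$ define
$$
r_j=8^j,\qquad E_j=\{\omega>0:|m(\omega)|<e^{-r_j}\},\qquad b_j=\frac{r_j}{2e^9q(r_{j+1})}.
$$
The sets $E_j$ are open and decreasing. They lie in $(\frac12,\infty)$, because $|m(\omega)|\ge1-\omega$.

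**A Local Estimate.** Let $\alpha>0$ with $\alpha\notin E_j$, and let $I=(\alpha,\alpha+b)$ with $0<b\le2b_j$. We claim that
$$
\langle E_{j+1}\cap I\rangle\le\langle I\rangle/18. \tag{4}
$$
Put $r=r_j$ and $Q=q(8r)$. Let $P$ be the Taylor polynomial of degree $r-1$ at $\alpha$ of $\omega\mapsto\mathbb E[e^{i\omega a}\mathbb 1\{|a|\le Q\}]$. On the closure of $I$,
$$
|m-P|\le e^{-8r}+(eQb/r)^r\le2e^{-8r}.
$$
Thus $|P|\le3e^{-8r}$ on $E_{j+1}\cap I$. If this set had length above $b/18$, Remez's inequality would give $e^{-r}\le|m(\alpha)|\le5\cdot72^{r-1}e^{-8r}$, which is false.

So $E_{j+1}$ occupies at most $1/18$ of the length of $I$. The same holds for every initial segment of $I$. A decreasing weight on $I$ is a mixture of indicators of initial segments, which proves (4).

**Iteration.** Let $T_0=\frac12$, $T_{j+1}=T_j+b_j$ and $u_j=\langle E_j\rangle$. Since $b_0\le8T_0$ and $b_j\le8b_{j-1}$, we have $T_{j+1}\le9T_j$. We prove $u_j\le4/T_j$ by induction, starting from $u_0\le2$.

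Put $X=T_{j+1}$, $\theta=b_j/X$ and $\theta'=\min\{1,2\theta\}$. Each component of $E_j\cap(0,X)$ has length at most $X$, and its left endpoint is outside $E_j$. Its part within distance $2b_j$ of that endpoint carries at least a fraction $\theta'$ of its weight. By (4), at least $17/18$ of the weight of this part lies outside $E_{j+1}$. The components have total weight at least $u_j-1/X$, so
$$
u_{j+1}\le u_j-\tfrac{17}{18}\theta'\big(u_j-1/X\big),\qquad\text{and hence}\qquad Xu_{j+1}\le4\,\frac{1-\frac{17}{18}\theta'}{1-\theta}+\theta'.
$$
If $\theta\le\frac12$, the last expression is at most $4(1-\frac89\theta)+2\theta\le4$. Otherwise it is at most $4\cdot\frac9{18}+1=3$. This completes the induction.

Finally, choose $j_*$ with $8^{j_*}\le R<8^{j_*+1}$. The set in the theorem lies in $E_{j_*}$, and
$$
1+\int_0^R\frac{dr}{q(r)}\le9+\sum_{j<j_*}\frac{56\,r_j}{q(r_{j+1})}\lesssim T_{j_*}.\qquad∎
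$$

### A.3 Proof of Theorem 3.3

Set $R=t/64\ge1$. Since $\rho\ge1/d$, we have $h+\log d\le2d\sqrt\rho$. The number $n$ in Theorem 3.1 is therefore at most $2^{14}\rho^{7/16}d\le2^{14}e^{-28}d\le d/4$.

Let $J$ consist of the $\lceil d/2\rceil$ coordinates with smallest $|w_j|$. On $J$ we have $|w_j|\le2/d$. Apply Theorem 3.1 with $c_j=dw_j/4$ and $c_0=-db/4$. Then $s=\frac d4(w\cdot x-b)$ satisfies $|s|\le d/2$, and $|a_j|\le|x_j|/2$ on $J$. Define
$$
F(x)=\frac4d\cdot\frac2\pi\int_{d^{-3}}^{d}\frac{1-A_\omega(x)\cos\omega s}{\omega^2}\,d\omega .
$$
This function is visible with bound $\frac8{\pi d}\,d^3(1+de^{16hR})\le6d^3e^{ht/4}$.

Fix $x\in K$. The two ranges omitted from (3) contribute $O(1/d)$ to $|s|$. The frequencies with $|m_x(\omega)|\ge e^{-R}$ contribute an error of $O(d^3\cdot d^{-4})$. Thus
$$
\Big|\frac d4F(x)-|s|\Big|\lesssim\frac1d+\int_0^\infty\mathbb 1\{|m_x(\omega)|<e^{-R}\}\frac{d\omega}{\omega^2}. \tag{5}
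$$
Let $a=a_j$ for a uniform $j\in J$. Then $\mathbb E|a|\le1$. Fewer than $ud$ coordinates have $|x_j|>x^\downarrow(u)$, so Theorem 3.2 applies with $q(r)=1+x^\downarrow(e^{-r}/2)$. Shifting the variable by $\log2$, and using $(\mathbf 1+|x|)/2\in K$, gives
$$
1+\int_0^R\frac{dr}{q(r)}\ge\int_0^R\frac{dr}{1+x^\downarrow(e^{-r})}\ge\frac{\Lambda(R)}2\ge\frac{\Lambda(t)}{128}.
$$
Since $\Lambda(t)\le\log d\le d$, the right side of (5) is $O(1/\Lambda(t))$. ∎

### A.4 Proof of Theorem 3.4

We first show that each $|w\cdot x-b|$ is within $O(1/(d\Lambda(\tau)))$ of an $M$-visible function, where $M\lesssim d^3N^{1/4}$. If $\tau\ge64$, this is Theorem 3.3 with $t=\tau$.

If $\tau<64$, then $\tau=\log(1/\rho)$. Hence $h\gtrsim d$ and $d\Lambda(\tau)\le d\log(1/\rho)\lesssim k$. Jackson's theorem gives a polynomial $G(x)$ of degree at most $k$ that is within $O(1/k)$ of $|w\cdot x-b|$ on $K$. For $S\subseteq[d]$ put
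$$
G_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}G(x\mathbf 1_T),
$$
where $x\mathbf 1_T$ is $x$ with the coordinates outside $T$ set to zero. Then $G=\sum_SG_S$. Each $G_S$ depends only on $x_S$, is $O(2^d)$ on $K$, and vanishes if $|S|>k$. Assigning each remaining $S$ to an $h$-set disjoint from it shows that $G$ is $O(8^d)$-visible. This bound is $O(N^{1/4})$ when $C_0$ is large enough.

Now write
$$
\ell(t,y)=\alpha_y+\int_{[-1,1]}|t-b|\,\lambda_y(db),
$$
where $\lambda_y\ge0$ has mass at most one. The measure $\lambda_y$ is half the second derivative of the loss, together with an endpoint atom for its linear part. Integrate the estimates $g_H$ above against $\lambda_y$ and average over the sample. This estimates $L_P(w)$, up to a constant independent of $w$, with bias $O(1/(d\Lambda(\tau)))$ and with independent summands bounded by $M$.

The learner minimizes this estimate over a $d^{-2}$-net of $W$ in the dual norm, of size at most $(3d^2)^d$. By Hoeffding's inequality, the expected maximal sampling error on the net is $O(M\sqrt{d\log d/N})=O(d^4N^{-1/4})$. This is $O(d^{-2})$, since $N\ge d^{24}$. Passing to the net costs a further $d^{-2}$. Both terms are absorbed because $d\Lambda(\tau)\le d^2$. ∎

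### A.5 Proof of Theorem 4.1

Let $P_\pm$ be the normalized positive and negative parts of $\mu$. Let
$$
Q_\pm=\beta(da)\,(\phi_\Omega)_\pm\big(v-\textstyle\sum_ja_j\big)\,dv,\qquad U=\Omega\big(v-\sum_ja_j\big).
$$
Taking positive parts is a contraction, so Condition 1 gives $\|P_\pm-Q_\pm\|_{\rm TV}\le2c\delta$. Under $Q_\pm$, the variable $U$ is independent of $a$ and has density $\phi_\pm$. Under $P_\pm$ we have $\delta|U|\le\frac12$, and consequently $\mathbb E\,\delta|U|=O(\delta)$.

Since $\int_0^\infty\phi_+=\frac12+\frac\gamma2$, we can fix a universal $\kappa\in(0,1]$ with $\int_\kappa^\infty\phi_+\ge\frac12+\frac\gamma4$. Note also that $\phi_-(u)=\phi_+(-u)$.

**Indistinguishability.** By Condition 2, the masses of the two parts of $\mu$ differ by at most $c/N$. Thus every reading rule has transcript laws within $O(c/N)$ under $P_+$ and $P_-$.

In both constructions below, the label and the $j$-th attribute are computed from $v$, $a_j$ and independent coins. Switch the examples from $P_+$ to $P_-$ one at a time. With all other examples and all coins fixed, the learner acts on the switched example as a reading rule. Its two output laws are therefore within $O(c)$. For nonnegative functions $V_\pm$ of the output, it follows that
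$$
\mathbb E_+V_++\mathbb E_-V_-\ge(1-O(c))\inf\,(V_++V_-). \tag{6}
$$

**Absolute Loss.** Put
$$
x=\tfrac23\mathbf 1+\frac a{3B},\qquad y=\frac13+\frac v{6Bd}.
$$
Under $P_\pm$ we have $x\in K$ and $|y|\le1$. The coordinate average $\bar x$ lies in $[\frac13,1]$, and $y=\bar x/2+\delta U$. Denote the two risks by $L_\pm$. For $w_0=\mathbf 1/(2d)$ we have $L_\pm(w_0)=O(\delta)$.

Let $G(b)=\int(|b-u|-|u|)\phi_+(u)\,du$. This function is convex, $G(0)=0$, and $G'\le-\gamma/2$ on $[0,\kappa]$. Clipping a predictor $f$ to $[-1,1]$ does not increase either risk, so assume $|f|\le1$. The loss difference between $f$ and $w_0$ is then bounded, and we may replace $P_\pm$ by $Q_\pm$:
$$
L_\pm(f)-L_\pm(w_0)=\delta\,\mathbb E_\beta\,G\Big(\pm\frac{f(x)-\bar x/2}\delta\Big)+O(c\delta).
$$
Since $G(b)+G(-b)\ge0$, every $f$ satisfies
$$
L_+(f)+L_-(f)\ge L_+(w_0)+L_-(w_0)-O(c\delta).
$$
On the other hand, $w_\pm=(\frac12\pm\kappa\delta)\mathbf 1/d\in W$ satisfy
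$$
L_\pm(w_\pm)\le L_\pm(w_0)-\gamma\kappa\delta/6+O(c\delta).
$$
Apply (6) with $V_\pm=L_\pm$, and recall that $L_\pm(w_0)=O(\delta)$. The two expected excess risks sum to at least $\gamma\kappa\delta/3-O(c\delta)$, which is $\gtrsim\delta$ for small $c$.

**Hinge Loss.** With probability $\frac13$ use the example $(\frac12\mathbf 1,-1)$. Otherwise use label $+1$ and
$$
x=\tfrac12\mathbf 1+\frac{a-(v/d)\mathbf 1}{6B}\in K,\qquad\text{for which}\quad\bar x=\tfrac12-\delta U\ge0.
$$
Both risks are convex and permutation invariant. Replacing $w$ by $z\mathbf 1/d$, where $z=\sum_jw_j\in[-1,1]$, therefore increases neither. The risks become
$$
L_\pm(z)=\tfrac23\,\mathbb E_{P_\pm}\big(\tfrac14-z(\tfrac12-\delta U)\big)_++\tfrac13\big(\tfrac14+\tfrac z2\big)_+ .
$$
For $z\in[\frac12,\frac12+\kappa\delta]$, the first hinge is active whenever $U>\kappa$. For small $c$, almost everywhere on this interval,
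$$
L_+'(z)\le\tfrac16-\tfrac13P_+(U>\kappa)+O(\delta)\le-\gamma/24 .
$$
For $z\in[\frac12-\frac{\kappa\delta}2,\frac12]$, the first hinge is inactive whenever $U<-\kappa$. Similarly,
$$
L_-'(z)\ge\tfrac16-\tfrac13P_-(U\ge-\kappa)-O(\delta)\ge\gamma/24 .
$$
By convexity, every $z\le\frac12$ has excess risk $\gtrsim\delta$ under $P_+$, and every $z\ge\frac12$ has excess risk $\gtrsim\delta$ under $P_-$. Apply (6) to the two excess risks. ∎

### A.6 Proof of Theorem 4.2

Let $A$ be a large integer, to be fixed at the end. Implied constants do not depend on $A$. We have $\log2\le\tau\le\log d$, so $\frac12\le\Lambda(\tau)\le\log d$. Also $\rho^h\le\rho\,2^{1-h}\le1/d$.

We use the following bounds on $\operatorname{sinc}u=(\sin u)/u$:
$$
1-u^2/3\le\operatorname{sinc}^2u\le(1+u^2/3)^{-1}. \tag{7}
$$
The lower bound follows from $\operatorname{sinc}u\ge1-u^2/6$. The upper bound follows from $|\sin u|\le1$ when $u^2\ge3/2$, and from $0\le\operatorname{sinc}u\le e^{-u^2/6}$ otherwise.

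**Step 1: A Band-Limited Density.** Choose $x\in K$ with $\int_0^\tau dr/x^\downarrow(e^{-r})\le2\Lambda(\tau)$. Define
$$
q(r)=1+x^\downarrow(e^{-r}),\qquad R=\Big\lceil\frac{\tau+\log A}2\Big\rceil,\qquad t_i=\frac3{q(i)}\quad(1\le i\le R).
$$
Set $\Omega=1+22\sum_it_i$ and $B=100A$. Since $\sum_i1/q(i)\le\int_0^Rdr/q(r)\le2\Lambda(\tau)+\log A$, the scale $\delta=1/(6Bd\Omega)$ satisfies
$$
A\le\frac1\delta\lesssim(A\log A)\,d\,\Lambda(\tau)\le(A\log A)\,d\log d. \tag{8}
$$
For real $u$, let
$$
\psi(u)=\prod_{i\le R}\big(1+t_i^2u^2/3\big),\qquad f(u)=\prod_{i\le R}\operatorname{sinc}^{22}(t_iu).
$$
Let $\nu_0$ have density proportional to $f$, and put $\bar t^{\,2}=\sum_it_i^2$. By (7),
$$
\psi^{10}f\le\frac1\psi\le\frac1{1+\bar t^{\,2}u^2/3},\qquad f\ge\big(1-11\bar t^{\,2}u^2/3\big)_+ .
$$
Integrating both inequalities gives $\mathbb E_{\nu_0}\psi^{10}\le3\pi\sqrt{11}/4<8$.

The Fourier transform of $f$ vanishes outside $[-(\Omega-1),\Omega-1]$. Since $\psi$ is a polynomial, the same is true of the integrable functions $\psi^jf$ for $j\le9$. Expanding $e^{i\eta\psi}$ to order nine gives
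$$
\big|\mathbb E_{\nu_0}e^{-i\omega u+i\eta\psi(u)}\big|\le8|\eta|^{10}/10!\qquad(|\omega|\ge\Omega,\ \eta\in\mathbb R).
$$
Let $\nu$ be $\nu_0$ conditioned on $\psi\le e^R$. The discarded probability is at most $8e^{-10R}\le\frac12$, and $\mathbb E_\nu\psi\le2$. For $|\omega|\ge\Omega$, the complex measure $\nu_{\omega,\eta}=e^{-i\omega u+i\eta\psi(u)}\nu(du)$ therefore satisfies
$$
|\nu_{\omega,\eta}(\mathbb R)|\le\theta_0+\theta_1,\qquad\theta_0=16A^{-5}e^{-5\tau},\qquad\theta_1=\min\{1,|\eta|^{10}\}. \tag{9}
$$

**Step 2: Confinement to the Ball.** Put $\Psi(a)=\sum_j\psi(a_j)$. We claim that $\|a\|\le B$ whenever $\Psi(a)\le33Ad$ and every $\psi(a_j)\le e^R$.

For an integer $1\le r\le R$, the inequality $|u|\ge q(r)$ implies $\psi(u)\ge4^r$. So no coordinate reaches $q(R)$, and for every integer $r\ge1$, fewer than $33Ade^{-r}$ coordinates reach $q(r)$. Taking $r=\lceil\log(33Ad/i)\rceil$ gives
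$$
a_i^\downarrow<q(r)\le1+x^\downarrow_{\lceil i/(90A)\rceil}.
$$
The vector $(x^\downarrow_{\lceil i/(90A)\rceil})_{i\le d}$ is a sum of $90A$ vectors in $K$, one for each residue of $i$ modulo $90A$. Thus $\|a\|\le1+90A\le B$, as claimed.

Let $p=\nu^{\otimes d}(\Psi>Ad)$. Apply Markov's inequality to $\exp(e^{-R}\Psi)$, using $e^u\le1+2u$ on $[0,1]$. This gives $p\le\exp(-(A-4)de^{-R})$. Now $e^{-R}\ge\sqrt\rho/(e\sqrt A)$ and $d\sqrt\rho=h/\sqrt\rho\ge h\log(1/\rho)$. For large $A$, therefore,
$$
p\le\rho^{h\sqrt A/4}\le d^{-\sqrt A/4}. \tag{10}
$$

Let $\zeta$ be the indicator of $[-17Ad,17Ad]$ convolved with $16d$ copies of the uniform distribution on $[-A,A]$. Then $0\le\zeta\le1$, $\zeta=1$ on $[-Ad,Ad]$, and $\zeta=0$ outside $[-33Ad,33Ad]$. By (7),
$$
\zeta(z)=\int\tilde\zeta(\eta)e^{i\eta z}d\eta,\qquad|\tilde\zeta(\eta)|\le6Ad\,(1+A^2\eta^2/3)^{-8d}. \tag{11}
$$
Define
$$
\mu_0=\nu^{\otimes d}(da)\,\phi_\Omega\big(v-\textstyle\sum_ja_j\big)\,\mathbb 1\{|v|\le2Bd\}\,dv,\qquad\mu_1=\zeta(\Psi(a))\,\mu_0 .
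$$
The measure $\mu_1$ has the required support and symmetry. Let $\beta$ be $\nu^{\otimes d}$ conditioned on $\Psi\le Ad$. The distance in Condition 1 for $\mu_1$ is at most
$$
6p+\int_{|u|>1/(6\delta)}|\phi|\ \lesssim\ p+\delta^2 .
$$
By (8) and (10), for large $A$ this distance is at most $c\delta/2$ and $\delta\le c$, uniformly in $d\ge2$.

For the remaining steps, write $\phi_\Omega(u)=\int\tilde\phi(\omega)e^{i\omega u}d\omega$. The function $\tilde\phi$ is supported on $|\omega|\ge\Omega$, and
$$
4Bd\int|\tilde\phi|\lesssim Bd\,\Omega\lesssim1/\delta. \tag{12}
$$

**Step 3: The Case $\tau=(\log N)/h$.** Take $\mu=\mu_1$. Fix a reading rule, which we may assume reads exactly $k$ distinct coordinates. The event that it selects a set $S$ depends only on $(v,a_S)$.

Integrate the other $h$ coordinates out of $\mu_0$. By (9) with $\eta=0$, the resulting density with respect to $\nu^{\otimes k}(da_S)\,dv$ has modulus at most $\theta_0^h\int|\tilde\phi|$. For fixed $v$, the selection probabilities of the sets $S$ under $\nu^{\otimes d}$ sum to one. By (12), the transcript image of $\mu_0$ has norm $O(\theta_0^h/\delta)$.

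We have $\|\mu_1-\mu_0\|_{\rm TV}\le2p$. In the present case $\theta_0^h\le16A^{-5}N^{-5}$ and $\rho^h\le1/N$. The image of $\mu_1$ therefore has norm
$$
O\big(A^{-5}N^{-5}/\delta+N^{-\sqrt A/4}\big).
$$
By (8) and $N\ge d\ge2$, this is at most $c/N$ for large $A$.

**Step 4: The Case $\tau=\log(1/\rho)$.** Here $N$ may be arbitrarily large, so we make the transcript images vanish exactly. Let $Z_j$ act on measures by pushing forward under the map that sets $a_j=0$. These operators commute. Define
$$
\Pi=\sum_{H\subseteq[d],\ |H|<h}\ \prod_{j\in H}Z_j\prod_{j\notin H}(\mathrm{Id}-Z_j),\qquad\mu=\Pi\mu_1 .
$$
This operation preserves the support constraint and the symmetry. If $|S|=k$ and $|H|<h$, some index $j$ lies outside $S\cup H$. Integrating out $a_j$ annihilates the factor $\mathrm{Id}-Z_j$. Every $(v,a_S)$-marginal of $\mu$ is therefore zero. Since selecting $S$ depends only on $(v,a_S)$, every transcript image is zero as well.

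It remains to show that $\|\mu-\mu_1\|_{\rm TV}\le c\delta/2$. Fourier inversion gives
$$
\mu_1=\iint\tilde\phi(\omega)\tilde\zeta(\eta)\Big[\nu_{\omega,\eta}^{\otimes d}(da)\,e^{i\omega v}\,\mathbb 1\{|v|\le2Bd\}\,dv\Big]d\omega\,d\eta .
$$
On a product measure, $Z_j$ replaces the $j$-th factor by a point mass at zero with the same total mass. The operator $\mathrm{Id}-\Pi$ is given by the sum defining $\Pi$, taken instead over $|H|\ge h$. With $\theta=\theta_0+\theta_1$, (9) gives
$$
\|(\mathrm{Id}-\Pi)\nu_{\omega,\eta}^{\otimes d}\|_{\rm TV}\le\sum_{i\ge h}\binom di\theta^i(1+\theta)^{d-i}\le\binom dh\theta^h(1+2\theta)^d. \tag{13}
$$
Since $2\theta_0\le\rho$, we have $(1+2\theta)^d\le e^h(1+2\theta_1)^d$. Also $\theta^h\le(2\theta_0)^h+(2\theta_1)^h$. The two resulting terms satisfy
$$
\binom dh(2e\theta_0)^h\le\big(32e^2A^{-5}\rho^4\big)^h\lesssim A^{-5}d^{-4},\qquad\binom dh(2e\theta_1)^h\le2ed\,\theta_1(1+2e\theta_1)^d .
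$$
For large $A$ we have $2e\theta_1\le A^2\eta^2/3$. So (13) is at most a universal constant times
$$
\big(A^{-5}d^{-4}+d|\eta|^{10}\big)\big(1+A^2\eta^2/3\big)^{2d}.
$$
Combine this with (11), (12) and the inequality $(1+z)^d\ge1+dz$:
$$
\|\mu-\mu_1\|_{\rm TV}\lesssim\frac{Ad}\delta\int\frac{A^{-5}d^{-4}+d|\eta|^{10}}{(1+dA^2\eta^2/3)^6}\,d\eta\lesssim\frac{A^{-5}d^{-7/2}}\delta .
$$
By (8), the last expression is $O(\delta A^{-3}\log^2A)$. It is at most $c\delta/2$ for large $A$.

Every requirement on $A$ is independent of $d$, $k$, $N$ and the norm. Fixing $A$, (8) gives $\delta\gtrsim1/(d\Lambda(\tau))$. ∎

### A.7 Proof of Theorem 4.3

The upper bound is Theorem 3.4. For $\rho\le\frac12$, the lower bound follows from Theorems 4.1 and 4.2.

Suppose $\rho>\frac12$, and consider data supported on the first $2k$ coordinates. The restricted norm is symmetric, and its dual ball is the projection of $W$. After rescaling, this is an instance in dimension $2k$ with mask ratio $\frac12$. The case already proved, together with (2), gives $\mathcal E_N\gtrsim1/k$. In the original instance $\tau=\log(1/\rho)$, so (2) gives $d\Lambda(\tau)\ge d(1-\rho)=k$. The lower bound follows.

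Finally, let $N\to\infty$. Formula (1) follows from
$$
\int_0^{\log(d/h)}\frac{dr}{x^\downarrow(e^{-r})}=\sum_{j=h+1}^d\frac{\log(j/(j-1))}{x_j^\downarrow}\asymp\sum_{j=h+1}^d\frac1{j\,x_j^\downarrow}.\qquad∎
$$

### A.8 Proof of Corollary 4.4

Throughout, $0\le r\le t\le\log d$, so $\lceil de^{-r}\rceil\le2de^{-r}$.

If $\|x\|_{L^p}\le1$, then $x^\downarrow(e^{-r})\le e^{r/p}$. Hence $\Lambda(t)\ge p(1-e^{-t/p})\gtrsim\min\{p,t\}$. Conversely, the vector $x_j=\frac12(d/j)^{1/(2p)}$ lies in the unit ball and gives $\Lambda(t)\lesssim p$, while (2) gives $\Lambda(t)\le t$. For $p=\infty$ we have $\Lambda(t)=t$. For $p=2$ we have $d\min\{2,t\}\asymp k$.

Now let $\alpha\in\{1,2\}$. Using the moment $p=1+r$, every $x$ in the unit ball satisfies $x^\downarrow(e^{-r})\le e(1+r)^{1/\alpha}$. Conversely, the vector $x_j=(1+\log(d/j))^{1/\alpha}$ has norm $O(1)$, because
$$
\|x\|_{L^p}^p\le\int_0^\infty(1+r)^{p/\alpha}e^{-r}dr\le(Cp)^{p/\alpha}
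$$
for a universal $C$. It also satisfies $x^\downarrow(e^{-r})\gtrsim(1+r)^{1/\alpha}$. Therefore $\Lambda(t)\asymp\int_0^t(1+r)^{-1/\alpha}dr$. This integral equals $\log(1+t)$ for $\alpha=1$ and has order $\min\{t,\sqrt t\}$ for $\alpha=2$. ∎
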